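# Quantified quadratic programming is as hard as the theory of the reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis [1990] showed that quadratic programming belongs to **NP**. We study the same problem when a minimizer and a maximizer take turns choosing blocks of variables from polytopes. Deciding exactly whether the resulting value is at most zero is polynomially equivalent to deciding arbitrary first-order sentences about the real numbers. The problem is therefore **NEXP**-hard and does not belong to **NP**. This holds even if all variables range over $[-1,1]$, the objective has no square terms, and its coefficients lie in $\{0,\pm1,\pm2\}$. For each fixed $k\ge2$, the problem with $k$ rounds is equivalent to deciding sentences with $k-1$ real quantifier blocks followed by one Boolean block. In particular, two rounds already make it $\exists\mathbb R$-hard.

## 1 Quadratic programming with two players

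An instance of *quantified quadratic programming* consists of nonempty rational polytopes $P_1,\dots,P_k$, given by inequalities, and a rational polynomial $q$ of degree at most two. Its *value* is

$$\min_{x_1\in P_1}\ \max_{x_2\in P_2}\ \min_{x_3\in P_3}\cdots\ q(x_1,\dots,x_k).$$

We write QQP for the language of instances with value at most $0$, and $\mathrm{QQP}_k$ for its restriction to $k$ rounds. Numbers are written in binary, and all reductions are polynomial-time many-one reductions.

The language $\mathrm{QQP}_1$ is **NP**-complete by Sahni [1974] and Vavasis [1990]. Vavasis showed that some optimal point is determined by a short list of active constraints, so the real quantifier can be replaced by a Boolean one. One might hope that each further round adds just one more Boolean quantifier. Multilevel linear programming behaves in this way: with $k$ levels it is $\Sigma_{k-1}^p$-complete (Jeroslow [1985], Sugishita and Carvalho [2026]). We show that for a quadratic objective only the last round becomes Boolean. The earlier rounds have the full power of real quantifiers.

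Let $\mathrm{Th}(\mathbb R)$ be the set of true prenex sentences about the ordered field of real numbers. The class $\Sigma_k\mathbb R$ consists of the languages reducible to such sentences with $k$ alternating quantifier blocks, the first existential. The class $\Sigma_1\mathbb R$ is also written $\exists\mathbb R$. We may assume that the polynomials in a sentence have degree at most two, by naming subterms with new variables in the innermost block.

For $k\ge 2$, let $\mathrm{MIX}_k$ be the set of true sentences of the form

$$\exists x_1\in\mathbb R^{n_1}\ \forall x_2\in\mathbb R^{n_2}\cdots Q_{k-1}x_{k-1}\in\mathbb R^{n_{k-1}}\ \ Q_k c\in\{0,1\}^r:\quad C(\sigma(x),c)=1. \tag{1}$$

The quantifiers alternate and $C$ is a Boolean circuit. The input includes integer polynomials $f_1,\dots,f_s$ of degree at most two, and the $i$th bit of $\sigma(x)$ is $1$ exactly when $f_i(x)\ge0$. This language lies in $\Sigma_k\mathbb R$. It is hard for $\Sigma_{k-1}\mathbb R$, since $c$ can be ignored, and for $\Sigma_k^p$, since signs of real variables can serve as bits.

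We prove that $\mathrm{QQP}_k$ is equivalent to $\mathrm{MIX}_k$ for each fixed $k\ge2$, and that QQP is equivalent to $\mathrm{Th}(\mathbb R)$. The theorems are stated at the end of Section 6. They concern the exact global value, as opposed to the approximate stationary points studied by Bernasconi, Castiglioni, Celli and Hollender [2026].

The main obstacle is that minima and maxima over compact sets preserve continuity, whereas a formula can distinguish zero from every nonzero number. For a fixed number of blocks, Schaefer and Štefankovič [2024] overcame this obstacle by showing that bounded quantifiers and closed conditions suffice for $\Sigma_k\mathbb R$. Theirs is the closest earlier result. We need a version that allows a Boolean block and remains polynomial when the number of blocks grows. Section 3 gives a direct proof based on a majority vote among tolerances. Widely separated tolerances were also used by Gabrielov and Vorobjov [2009], and a similar dimension count was used by Koiran [1999] to eliminate generic quantifiers.

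## 2 One extra round evaluates a circuit

It is convenient to allow more general games at first. Each move belongs to one player and fixes one variable, either in a closed bounded rational interval or in $\{0,1\}$. Variables of the second kind are called *bits*. The moves are grouped into alternating rounds, which may be empty. Either player may begin, and the payoff may be any continuous function. An affine substitution turns any interval into $[0,1]$.

Bits can be removed with the penalty of Raghavachari [1969].

**Claim 1.** *A game with a rational quadratic payoff can be converted in polynomial time to one with a rational quadratic payoff and no bits, having the same rounds and the same value.*

Rescale all intervals to $[0,1]$, and let $\Lambda$ bound the absolute values of the partial derivatives of the payoff on the unit cube. Consider a bit $u$ of the minimizer. With the earlier moves fixed, the value of the rest of the game is a $\Lambda$-Lipschitz function of $u\in[0,1]$.

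Allow $u$ to range over $[0,1]$ and add $2\Lambda u(1-u)$ to the payoff. This term is at least $\Lambda$ times the distance from $u$ to $\{0,1\}$, so the minimum over $u$ is unchanged. For a bit of the maximizer, subtract the same term. Each penalty involves only its own variable, so the same $\Lambda$ works for all bits in turn. This proves the claim.

Next we show that one round can select the largest of several functions without raising the degree.

**Claim 2.** *For $u\in[0,1]^n$ and $i=1,\dots,m$, let*

$$\varphi_i(u)=\max_{y\in[0,1]^{m_i}}q_i(u,y),$$

*where $q_i$ is a rational quadratic and $m_i=0$ is allowed. In polynomial time one can find a rational quadratic $q$ such that*

$$\max_i\varphi_i(u)=\max_{a,y}q(u,a,y),$$

*where $a$ ranges over $\{0,1\}^m$ and $y$ over a unit cube.*

Let $u^TA_iu$, with $A_i$ symmetric, be the part of $q_i$ that has degree two in $u$. Choose an integer $\mu$ such that every $B_i=A_i+\mu I$ is positive semidefinite. Then

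$$u^TB_iu=\max_{y'\in[0,1]^n}\bigl(2y'^TB_iu-y'^TB_iy'\bigr),$$

the maximum being attained at $y'=u$. Hence $\psi_i(u)=\varphi_i(u)+\mu u^Tu$ has the form

$$\psi_i(u)=\ell_i(u)+\max_{y_i}R_i(u,y_i).$$

Here $\ell_i$ is affine, $y_i$ ranges over a unit cube, and $R_i$ is a quadratic in which every monomial contains a coordinate of $y_i$.

By summing absolute values of coefficients we find $K$ and $K'$ such that $|R_i(u,y_i)|\le K\,\mathbf 1^Ty_i$ and $\sum_i|\psi_i(u)|\le K'$ on the cubes. Put

$$q=-\mu u^Tu+\sum_i\Bigl[a_i\ell_i(u)+R_i(u,y_i)-K(1-a_i)\mathbf 1^Ty_i\Bigr]-2K'\Bigl(\sum_i a_i-1\Bigr)^2 .$$

The maximum of the $i$th bracket over $y_i$ is $\psi_i(u)$ if $a_i=1$, and is $0$ if $a_i=0$. A choice with $\sum a_i\ne1$ therefore yields at most $-\mu u^Tu-K'$, which is at most every $\varphi_i(u)$. The choice in which only $a_i$ equals $1$ yields $\varphi_i(u)$. This proves the claim.

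For example, $\min_{u\in[0,1]}\max(u^2,1-u)=(3-\sqrt5)/2$ is the value of a rational two-round instance. Thus values need no longer be rational.

For a Boolean circuit $C$, define

$$\pi(b)=\max_{c\in\{0,1\}^r}\bigl(1-2C(b,c)\bigr).$$

So $\pi(b)=-1$ if $C(b,c)=1$ for all $c$, and $\pi(b)=1$ otherwise.

**Claim 3.** *Suppose a game in the variables $u$ ends with a round of the minimizer and has payoff*

$$\max\bigl(F_1(u),\dots,F_m(u),\ \pi(b^1),\dots,\pi(b^h)\bigr).$$

*Assume that each $b^l$ is a tuple of bits of the game, and that the $F_i$ are outputs of a circuit with gates $+,-,\times$ and rational constants. Assume also that an integer $M\ge1$ is given which bounds the absolute values of all inputs, constants and gates during every play. Then one can construct in polynomial time a quadratic game on unit cubes with the same value and one more round.*

Let the arithmetic circuit have $g$ gates. In the last round the minimizer additionally announces a number $z_\gamma\in[-M,M]$ for each gate $\gamma$. The *residual* of $\gamma$ is $z_\gamma$ minus the result of applying its operation to its operands. Announced values are used for operands that are gates. Each residual is a quadratic in $(u,z)$.

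Let $\rho$ be the largest absolute value of a residual. The error in $z_\gamma$ is at most $\rho$ plus $2M$ times the largest error at an earlier gate. Every error is therefore at most $K\rho$, where $K=(2M+1)^g$. Replace $F_i$ in the payoff by $z_{F_i}+K\rho$. This never lowers the payoff, and it leaves the payoff unchanged when $z$ is correct. So the value is preserved. Moreover, $z_{F_i}+K\rho$ is a maximum of $2g$ quadratics.

To express $\pi$, write $C$ with NOT gates and with AND gates having two distinct inputs. Introduce a variable for each gate. As in Rosenberg [1975], assign penalties as follows:

$$w=\neg v:\quad 2vw-v-w+1,\qquad\qquad w=v\wedge v':\quad vv'-2vw-2v'w+3w.$$

On Boolean arguments, a penalty is $0$ if the gate is correct and at least $1$ otherwise. Consider $1-2w_{\rm out}$ minus twice the sum of the penalties. This quadratic is affine in each variable separately, so its maximum over the cube of variables $(c,w)$ is attained at a vertex. For Boolean $b$, an incorrect assignment gives at most $-1$. The maximum is therefore $\pi(b)$.

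After rescaling the intervals, the payoff has the form treated in Claim 2. That claim adds one round of the maximizer, and Claim 1 then removes the bits. All constants have polynomial length, which proves Claim 3.

## 3 A continuous game decides every sentence

Consider a sentence like (1) with $p\ge1$ real blocks. Assume that the last real block is existential and the Boolean block is universal. The first block may be of either kind, and blocks may be empty.

We first bound the variables. Replace each real variable by a ratio $a/d$ with $a,d\in[-1,1]$. Multiply each $f_i$ by the product of the squares of all denominators. This gives a polynomial with the same sign whenever the denominators are nonzero.

Add the polynomials $-d^2$ to the list, so that the circuit can detect zero denominators. If one occurs, the circuit examines the first block containing one. It outputs $0$ if that block is existential and $1$ if it is universal. These changes preserve the truth value.

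After renaming, the sentence reads

$$Q_1x_1\in[-1,1]^{n_1}\cdots Q_px_p\in[-1,1]^{n_p}:\quad \pi(\sigma(x))=-1. \tag{2}$$

Let $L\ge2$ be its length, with exponents written in unary. Let $\Phi_j(x_1,\dots,x_{j-1})$ be the part of (2) beginning with the $j$th quantifier. Thus $\Phi_1$ is the whole sentence, and $\Phi_{p+1}$ is a Boolean combination of sign conditions.

We would like to replace each test $f_i\ge0$ by a test of the sign of $f_i+\varepsilon$. One tolerance does not suffice, because a player can choose a point at which some $f_i$ has size comparable to $\varepsilon$. We shall see, however, that a move with $n$ coordinates can spoil at most $n$ separated ranges of tolerances. So we take a vote among $2n+1$ ranges.

Put

$$N_j=\prod_{i=j}^p(2n_i+1),\qquad N_{p+1}=1,\qquad N=N_1,$$

and introduce parameters $\varepsilon_1,\dots,\varepsilon_N$. The integer interval $(0,N]$ is the *window* of level $1$. Each window of level $j\le p$ has length $N_j$. It is divided into $2n_j+1$ consecutive windows of level $j+1$, called its *children*.

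For a window $(t-1,t]$ of level $p+1$, define

$$U_{p+1}^{(t-1,t]}(x)=\min_{b\in\{0,1\}^s}\ \max\Bigl(\pi(b),\ \max_i\,(1-2b_i)\bigl(f_i(x)+\varepsilon_t\bigr)\Bigr). \tag{3}$$

For a window $W$ of level $j\le p$, define

$$U_j^W(x_1,\dots,x_{j-1})=\operatorname*{opt}_{x_j\in[-1,1]^{n_j}}\ \operatorname*{median}_{W'\text{ a child of }W}\ U_{j+1}^{W'}(x_1,\dots,x_j). \tag{4}$$

Here opt means min if $Q_j=\exists$ and max if $Q_j=\forall$. Write $U(\varepsilon_1,\dots,\varepsilon_N)=U_1^{(0,N]}$.

These functions are continuous and semialgebraic over $\mathbb Q$. By Tarski's transfer principle they are defined over every real closed field, and the extrema in (4) are attained there.

We analyze $U$ first for infinitesimal parameters. Order $\mathbb Q(\varepsilon_1,\dots,\varepsilon_N)$ so that each $\varepsilon_t$ is positive and smaller than every positive element of $\mathbb Q(\varepsilon_1,\dots,\varepsilon_{t-1})$. Let $\mathbb F$ be the real closure of this field.

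For $0\le t\le N$, let $O_t$ be the convex hull of $\mathbb Q(\varepsilon_1,\dots,\varepsilon_t)$ in $\mathbb F$. It is a valuation ring. Its maximal ideal $\mathfrak m_t$ consists of the elements smaller in absolute value than every positive element of $\mathbb Q(\varepsilon_1,\dots,\varepsilon_t)$. Thus

$$\mathfrak m_0\supset\mathfrak m_1\supset\dots\supset\mathfrak m_N,\qquad \varepsilon_t\in\mathfrak m_{t-1}\setminus\mathfrak m_t .$$

We use the standard fact that the residue field of a convex valuation ring in a real closed field is real closed (Engler and Prestel [2005], Section 4.3). An element of $O_t\setminus\mathfrak m_t$ has the same sign as its residue.

Let $x$ be a tuple in $\mathbb F$ with entries in $[-1,1]$. Write $x^{(t)}$ for its residue in $O_t/\mathfrak m_t$, and put

$$\mathfrak p_t(x)=\{f\in\mathbb Q[X]: f(x)\in\mathfrak m_t\}.$$

These ideals are prime, and they decrease as $t$ increases. Call $x$ *steady* on the window $(\alpha,\beta]$ if $\mathfrak p_\alpha(x)=\mathfrak p_\beta(x)$.

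If $x$ is steady, every rational polynomial has the same sign at all of $x^{(\alpha)},\dots,x^{(\beta)}$. By quantifier elimination, every first-order formula has the same truth value at these points in their respective fields. We call this its truth value *at the residues* of $x$.

**Claim 4.** *Let $x=(x_1,\dots,x_{j-1})$ be steady on a window $W$ of level $j$. Then $U_j^W(x)<0$ if $\Phi_j$ is true at the residues of $x$, and $U_j^W(x)>0$ if it is false.*

We use downward induction on $j$. Let $j=p+1$ and $W=(t-1,t]$.

- If $f_i(x)\in\mathfrak m_t$, its residue is zero and $f_i(x)+\varepsilon_t>0$.
- Otherwise steadiness gives $f_i(x)\notin\mathfrak m_{t-1}$. Then $|f_i(x)|>\varepsilon_t$, so $f_i(x)+\varepsilon_t$ has the sign of the residue of $f_i(x)$.

Consequently all the products in (3) are negative for $b=\sigma(x^{(t)})$. For every other $b$, at least one is positive. So (3) has the sign of $\pi(\sigma(x^{(t)}))$, as required.

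Now let $j\le p$ and $W=(\alpha,\beta]$. Assume that $Q_j=\exists$. The universal case follows by exchanging true with false and negative with positive.

Let $\mathfrak p=\mathfrak p_\beta(x)$, and let $\mathbb K=\mathbb Q(x^{(\beta)})$ be the fraction field of $\mathbb Q[X]/\mathfrak p$. Let $Y$ be a tuple of $n_j$ variables. The primes of $\mathbb Q[X,Y]$ that meet $\mathbb Q[X]$ in $\mathfrak p$ correspond bijectively to the primes of $\mathbb K[Y]$, and the correspondence preserves inclusion. Since $x$ is steady, this applies to $\mathfrak p_t(x,y)$ for every move $y$ and every $\alpha\le t\le\beta$.

Suppose $\Phi_j$ is true at the residues of $x$. By the transfer principle it is true in the real closure of $\mathbb K$ inside $O_\beta/\mathfrak m_\beta$. So it has a witness $\bar y\in[-1,1]^{n_j}$ that is algebraic over $\mathbb K$. Lift $\bar y$ to a tuple $y$ in $\mathbb F$, truncating if necessary to keep its entries in $[-1,1]$.

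The prime $\mathfrak p_\beta(x,y)$ corresponds to the kernel of $\mathbb K[Y]\to\mathbb K[\bar y]$, which is a maximal ideal. The prime $\mathfrak p_\alpha(x,y)$ contains $\mathfrak p_\beta(x,y)$, so the two are equal. Thus $(x,y)$ is steady on $W$ and on all its children, and $\Phi_{j+1}$ is true at its residues. By induction all the numbers in the median in (4) are negative. Hence $U_j^W(x)<0$.

Suppose instead that $\Phi_j$ is false at the residues of $x$, and let $y$ be any move. Consider the primes $\mathfrak p_t(x,y)$ at the $2n_j+2$ endpoints of the children of $W$. They correspond to a chain of primes in $\mathbb K[Y]$. This ring has Krull dimension $n_j$, so at most $n_j$ consecutive inclusions are strict.

It follows that $(x,y)$ is steady on at least $n_j+1$ children. On each of them $\Phi_{j+1}$ is false at the residues, because $\Phi_j$ is. By induction the median is positive. This holds for every $y$, and the minimum is attained, so $U_j^W(x)>0$. Claim 4 is proved.

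The empty tuple is steady on $(0,N]$. So at infinitesimal parameters $U$ is negative if (2) is true and positive if (2) is false. We now pass to rational parameters.

**Claim 5.** *There is an absolute integer constant $\gamma$ with the following property. Put $E=L^{\gamma p}$ and*

$$\varepsilon_t=(1/2)^{2^{Et}}\qquad(t=1,\dots,N). \tag{5}$$

*Then the real number $U(\varepsilon_1,\dots,\varepsilon_N)$ is negative if (2) is true and positive if (2) is false.*

We use the following consequence of Theorem 14.16 of Basu, Pollack and Roy [2006]. Suppose a prenex formula has $\ell$ free variables and $\omega$ quantifier blocks, of sizes $k_1,\dots,k_\omega$. Suppose it involves $m\ge2$ integer polynomials of degree at most $d\ge2$, with coefficients of length at most $\tau$. Then it is equivalent over all real closed fields to a quantifier-free formula in which the degrees and coefficient lengths are at most

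$$(\tau+\log_2 m)\ d^{\,\kappa^{\omega}(\ell+1)(k_1+1)\cdots(k_\omega+1)},$$

where $\kappa$ is an absolute constant.

To apply this bound, note that

$$\operatorname{median}(a_1,\dots,a_{2n+1})=\min_{|J|=n+1}\ \max_{i\in J}a_i=\max_{|J|=n+1}\ \min_{i\in J}a_i . \tag{6}$$

At level $j$ we can therefore let the player who chooses $x_j$ also choose a set $J$ of $n_j+1$ children, and let the opponent choose a member of $J$. Represent each such discrete choice by one real variable restricted to a finite set of integers.

The sign of (3) depends only on the signs of the polynomials $f_i+\varepsilon_t$. Hence each of the conditions $U<0$ and $U>0$ is expressed by a prenex formula with

- $N\le(2L+1)^p$ free variables;
- at most $p+1$ blocks, each with at most $L+2$ variables;
- $2^{O(L)}+sN$ polynomials, of degree at most $L$ and coefficient length $O(L)$.

After elimination, all degrees and coefficient lengths are at most $2^{L^{O(p)}}$. Put $B=2^E$. If $\gamma$ is large enough, every resulting polynomial $h(\varepsilon_1,\dots,\varepsilon_N)$ has degree less than $B$, and the absolute values of its coefficients sum to less than $2^B$.

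At the point (5), the monomial with exponents $a_1,\dots,a_N$ equals $2^{-\sum_t a_tB^t}$. Since $0\le a_t<B$, the monomials of $h$ have the same order of size as at the infinitesimal point. Two distinct monomials differ by a factor of at least $2^B$. The term with the largest monomial therefore determines the sign of a nonzero $h$ at both points. So $U$ has the same sign at both points, which proves Claim 5.

Quantifier elimination served only to bound $E$. The reductions below do not carry it out.

## 4 Hardness when the number of rounds is fixed

By (6), the number $U$ is the value of the following game with $p$ rounds. Round $j$ belongs to the minimizer if $Q_j=\exists$ and to the maximizer otherwise. If $j>1$, the player first selects one of the windows offered in the previous round. The player then chooses $x_j$ and offers $n_j+1$ children of the current window.

Round $p$ belongs to the minimizer. The windows offered in it are single indices $t_0,\dots,t_{n_p}$. In this round the minimizer also chooses strings $b^0,\dots,b^{n_p}\in\{0,1\}^s$. The payoff is

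$$\max_{0\le l\le n_p}\ \max\Bigl(\pi(b^l),\ \max_i\,(1-2b_i^l)\bigl(f_i(x)+\varepsilon_{t_l}\bigr)\Bigr). \tag{7}$$

Because there is a separate string for each $l$, minimizing over the strings gives the maximum over $l$ of the quantities (3). Thus the game has value $U$.

Encode each offer, and the position selected within it, by a bit string. Read an invalid string as a fixed valid choice. All moves then range over fixed intervals or over $\{0,1\}$. A Boolean circuit of size polynomial in $L$ computes the binary digits of each $t_l$ from the moves. This remains true when $p$ is not fixed. Boolean gates can be simulated by the arithmetic operations $uv$ and $1-u$.

Now fix $p$. Then $N$ and $E$ are polynomial in $L$. An arithmetic circuit obtains all the numbers (5) by squaring $1/2$ a total of $EN$ times. It selects $\varepsilon_{t_l}$ by multiplying each $\varepsilon_t$ by the indicator of $t_l=t$ and summing. It evaluates the $f_i$ one monomial at a time. All gate values are bounded by an integer of polynomial length. Claim 3 therefore gives a quadratic game on unit cubes with $p+1$ rounds and value $U$.

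Take an instance of $\mathrm{MIX}_k$ and put $p=k-1$. If $k$ is even, it has the form assumed in Section 3, and the construction applies directly. If $k$ is odd, apply the construction to the negated sentence, then negate the payoff and exchange the players. In either case we obtain a $k$-round instance that begins with the minimizer. Its value is negative if the sentence is true and positive if it is false.

## 5 Hardness when the number of rounds is not fixed

For a general prenex sentence, $EN$ can be exponential in $L$, so the squarings cannot be listed. We use further rounds to check them by repeated halving, in the manner of Fischer and Rabin [1974].

Add empty blocks so that the first and last real blocks are existential and $n_p=0$. Take the Boolean block to be empty. Then (7) involves one index $t$ and one string $b$.

Let $S(u)=u^2$. This map takes $[0,1/2]$ into itself and is $1$-Lipschitz there, as are its iterates $S^T$. For $u,v\in[0,1/2]$ and integers $0\le T\le2^r$, define

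$$D_0(u,v,T)=|v-S^T(u)|,$$

$$D_r(u,v,T)=2\min_{w\in[0,1/2]}\max\Bigl(D_{r-1}\bigl(u,w,\lceil T/2\rceil\bigr),\ D_{r-1}\bigl(w,v,\lfloor T/2\rfloor\bigr)\Bigr).$$

We claim that

$$D_r(u,v,T)\ge|v-S^T(u)|,\qquad D_r\bigl(u,S^T(u),T\bigr)=0. \tag{8}$$

Both statements follow by induction. For the first, the Lipschitz property gives

$$|v-S^T(u)|\le\bigl|v-S^{\lfloor T/2\rfloor}(w)\bigr|+\bigl|w-S^{\lceil T/2\rceil}(u)\bigr|$$

for every $w$. For the second, take $w=S^{\lceil T/2\rceil}(u)$.

Put $r=\lceil\log_2(EN)\rceil$, which is polynomial in $L$. Extend the game of Section 4 as follows. The minimizer announces $e\in[0,1/2]$, and play continues from the position $(1/2,e,Et)$. At each of $r$ stages, the minimizer chooses $w$ and the maximizer uses a bit to select one of the two smaller positions. At the final position $(u,v,T)$ we have $T\in\{0,1\}$. Put

$$\delta=2^r\,\bigl|v-(1-T)u-Tu^2\bigr|,$$

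and let the payoff be

$$\max\Bigl(\pi(b),\ \delta+\max_i\,(1-2b_i)\bigl(f_i(x)+e\bigr)\Bigr). \tag{9}$$

This payoff is nondecreasing in $\delta$. Optimal play in the $r$ stages therefore replaces $\delta$ by $D_r(1/2,e,Et)$. By (8), this number is at least $|e-\varepsilon_t|$, and it vanishes when $e=\varepsilon_t$. The maximum over $i$ in (9) is $1$-Lipschitz in $e$. So announcing $e=\varepsilon_t$ is optimal, and the extended game still has value $U$.

A circuit of polynomial size computes the final position from the moves. It stores $T$ in binary and updates $u$ and $v$ by expressions of the form $(1-a)u+aw$, where $a$ is a bit. Its gate values have a bound of polynomial length. Writing the absolute value in $\delta$ as a maximum of two terms puts (9) in the form required by Claim 3. Append an empty round of the minimizer and apply that claim. This reduces $\mathrm{Th}(\mathbb R)$ to QQP on cubes.

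Two more rounds remove the square terms and the large coefficients. Rescale the variables to $x_1,\dots,x_n\in[-1,1]$, clear denominators in $q$, and put $x_0=1$. For some $h$ of polynomial size, binary expansion gives

$$2^{-h}q(x)=\sum_{0\le i\le j\le n}\ \sum_{t=1}^h c_{ijt}\,2^{-t}x_ix_j,\qquad c_{ijt}\in\{0,\pm1\}.$$

Let the minimizer choose $y_{jt}\in[-1,1]$ for $0\le j\le n$ and $1\le t\le h$, and write $y_{j0}=x_j$. Let the maximizer then choose $w_{jtl}\in[-1,1]$ for $0\le l\le n$. The new payoff is

$$\sum_{i,j,t}c_{ijt}\,x_i\,y_{jt}\ +\ \sum_{j,t,l}w_{jtl}\,\bigl(2y_{jt}-y_{j,t-1}\bigr). \tag{10}$$

Put $\rho=\sum_{j,t}|2y_{jt}-y_{j,t-1}|$. The maximum of the second sum in (10) is $(n+1)\rho$. The errors $e_{jt}=y_{jt}-2^{-t}x_j$ satisfy $e_{j0}=0$ and

$$2|e_{jt}|\le|e_{j,t-1}|+|2y_{jt}-y_{j,t-1}|.$$

Summing gives $\sum_{j,t}|e_{jt}|\le\rho$. Each $y_{jt}$ occurs in at most $n+1$ terms of the first sum in (10), so that sum differs from $2^{-h}q(x)$ by at most $(n+1)\rho$.

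The choice $y_{jt}=2^{-t}x_j$ is therefore optimal, and the value of the game is multiplied by $2^{-h}$. The polynomial (10) has no square terms, and its coefficients lie in $\{0,\pm1,\pm2\}$.

## 6 The last round needs only bits

It remains to reduce $\mathrm{QQP}_k$ to $\mathrm{MIX}_k$ for $k\ge2$. Let $x$ collect the moves of the first $k-1$ rounds. Let $y\in P_k=\{y:Ay\ge b\}$ be the last move, and write

$$q(x,y)=y^THy+g(x)^Ty+q_0(x),$$

with $H$ symmetric and $g$ affine. Call a set $I$ of rows of $A$ a *candidate* if the linear system

$$2Hy-A_I^Tz=-g(x),\qquad A_Iy=b_I \tag{11}$$

in the unknowns $(y,z)$ is nonsingular. This property does not depend on $x$. The solution $y_I(x)$ is an affine function of $x$.

For every real $x$, the minimum of $q(x,\cdot)$ on $P_k$ is attained at some $y_I(x)$. This is the argument of Vavasis [1990], which we recall. Choose a minimizer with as many active constraints as possible. Let $I$ be a maximal linearly independent set of its active rows.

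On the null space of $A_I$, the derivative of the objective vanishes and $H$ is positive semidefinite. If $d^THd=0$ for a nonzero $d$ in that space, the objective is constant in the direction $d$. Since $P_k$ is bounded, moving in that direction gives a minimizer with an additional active constraint. This is impossible, so $H$ is positive definite on the null space and (11) is nonsingular. Applying the same argument to $-q$ shows that the maximum is also attained at some $y_I(x)$.

Let $v(x)\in\mathbb R^\nu$ list all monomials in $x$ of degree at most two. For a candidate $I$, consider the signs of the entries of $Ay_I(x)-b$ and the sign of $q(x,y_I(x))$. Each is the sign of $a^Tv(x)$ for an integer vector $a$ that can be computed from $I$ in polynomial time (Edmonds [1967]). Let $M\ge1$ be an integer of polynomial length that bounds the entries of all these vectors.

There are exponentially many such tests, while the circuit in (1) may read only polynomially many signs. We therefore replace $v(x)$ by a short integer vector with the same signs. This idea comes from Frank and Tardos [1987] and Fournier and Koiran [2000].

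Given integer vectors $r_1,\dots,r_\nu$, call $a\in\mathbb Z^\nu$ a *conflict* if $\|a\|_\infty\le M$ and $a^Tr_i>0>a^Tr_j$ for some $i,j$. Suppose there is no conflict and

$$v=\sum_i\lambda_ir_i,\qquad\text{all }\lambda_i>0. \tag{12}$$

Then $a^Tv$ and $a^T\sum_ir_i$ have the same sign for every integer $a$ with $\|a\|_\infty\le M$.

Every $v\in\mathbb R^\nu$ has a decomposition (12) without conflicts in which $\|r_i\|_\infty\le(\nu M)^\nu$. To see this, consider the cone defined by the inequalities $a^Tw\ge0$, taken over all integer $a$ with $\|a\|_\infty\le M$ and $a^Tv\ge0$. It contains $v$ and lies in an orthant, so it is pointed. By Cramer's rule its extreme rays have integer generators of the stated size. Carathéodory's theorem gives (12), after padding with zero vectors. For each permitted $a$, either $a$ or $-a$ is nonnegative on the whole cone. So there is no conflict.

Now add to block $k-1$ the numbers $\lambda_i$ and real variables for the binary digits of the positive and negative parts of the $r_i$. Let $\Delta$ be the condition that these digits are $0$ or $1$ and that (12) holds for $v=v(x)$. It consists of polynomially many sign conditions of degree at most two. The circuit can read a digit $\beta$ from the sign of $2\beta-1$.

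The Boolean block encodes a pair $(a,I)$. The circuit checks whether $a$ is a conflict and whether $I$ is a candidate. It carries out the tests for $I$ with $\sum_ir_i$ in place of $v(x)$.

If $k$ is even, block $k-1$ is existential and the last player maximizes. The condition $\max_yq(x,y)\le0$ is then equivalent to the following:

> There are values of the new variables satisfying $\Delta$ such that, for every $(a,I)$, the vector $a$ is not a conflict and $I$ is not a candidate found feasible with $q>0$.

If $k$ is odd, block $k-1$ is universal and the last player minimizes. The condition $\min_yq(x,y)\le0$ is then equivalent to the following:

> For all values of the new variables satisfying $\Delta$, there is a pair $(a,I)$ such that $a$ is a conflict or $I$ is a candidate found feasible with $q\le0$.

Both equivalences hold because a decomposition without conflicts exists, and every such decomposition gives the correct signs.

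Finally, the constraints $x_j\in P_j$ for $j<k$ are further sign conditions. If one fails, the circuit decides against the owner of the first block in which a failure occurs. The result is a sentence of the form (1) that is true exactly when the value is at most zero.

**Theorem 1** *For each fixed $k\ge2$, the languages $\mathrm{QQP}_k$ and $\mathrm{MIX}_k$ are polynomially equivalent, even if the polytopes are restricted to unit cubes. In particular, $\mathrm{QQP}_k$ is hard for both $\Sigma_{k-1}\mathbb R$ and $\Sigma_k^p$. The two-round problem belongs to $\Sigma_2^p$ if and only if $\exists\mathbb R\subseteq\Sigma_2^p$.*

PROOF. The two reductions were given in Section 4 and in this section. For the last assertion, one direction follows from $\exists\mathbb R$-hardness. For the other, decide $\mathrm{MIX}_2$ by guessing the string $\sigma$. Whether $\sigma=\sigma(x)$ for some real $x$ is a question in $\exists\mathbb R$. Whether $C(\sigma,c)=1$ for all $c$ is a question in **coNP**. If $\exists\mathbb R\subseteq\Sigma_2^p$, the whole test lies in $\Sigma_2^p$. ∎

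**Theorem 2** *When the number of rounds is part of the input, QQP is polynomially equivalent to $\mathrm{Th}(\mathbb R)$. This remains true if every variable ranges over $[-1,1]$, the objective has no square terms, and its coefficients lie in $\{0,\pm1,\pm2\}$. Consequently QQP is* **NEXP***-hard, does not belong to* **NP***, and belongs to* **EXPSPACE***.*

PROOF. Section 5 reduces $\mathrm{Th}(\mathbb R)$ to the restricted problem. Conversely, since all extrema are attained, an instance has value at most zero exactly when the sentence $\exists x_1\in P_1\,\forall x_2\in P_2\cdots\ q\le0$ is true.

The theory of the reals is **NEXP**-hard even without multiplication (Fischer and Rabin [1974], Berman [1980]). It belongs to **EXPSPACE** (Ben-Or, Kozen and Reif [1986]). Finally, **NP** $\ne$ **NEXP** by the nondeterministic time hierarchy theorem. ∎

The hardness in Theorem 2 depends on asking for an exact answer. On cubes, restricting every move to a grid with polynomially many digits approximates the value within any prescribed rational error $\eta>0$. The resulting finite game can be evaluated in space polynomial in the input length and $\log(1/\eta)$.
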